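# THE SPACINGS BOOTSTRAP FOR NON-UNIFORM SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Resampling the normalized spacings is known to reproduce the limit law of the empirical spacings process of a uniform sample. For resample sizes $m\to\infty$, $m=O(n)$, we find all densities $g$ on $[0,1]$ for which it does so. They are the rearrangements of the densities with $1/g$ affine, such as Benford's. For $g$ bounded away from $0$ and $\infty$, the limiting bootstrap covariance dominates the true one iff the increasing rearrangement of $1/g$ is convex, and is dominated by it iff that rearrangement is concave. We then give a scheme based on six consecutive spacings which has no tuning parameter and works for every density. No scheme that averages a fixed function of five or fewer consecutive spacings can do so.

## 1. INTRODUCTION AND PRELIMINARIES

Let $X_1,X_2,\ldots$ be i.i.d. with density $g$ on $[0,1]$. The first $n-1$ of them cut $[0,1]$ into spacings $D_{1:n},\ldots,D_{n:n}$. Put $Y_i=nD_{i:n}$, and let $\widehat P_n$ and $\widehat F_n$ be the empirical measure and distribution function (d.f.) of the $Y_i$. The empirical spacings process is

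$$\hat\alpha_n(t)=\sqrt n\,\big(\widehat F_n(t)-E\widehat F_n(t)\big),\qquad t\ge0. \tag{1.1}$$

Its limit theory for uniform samples and close alternatives is classical; see (Pyke, 1965; Shorack, 1972; Rao and Sethuraman, 1975; Aly *et al.*, 1984).

Jammalamadaka and Qin (1995) observed that resampling the $X_i$ fails for this process, and proposed resampling the spacings instead. Draw $Z_1^*,\ldots,Z_m^*$ from $\widehat P_n$, with empirical measure $P_m^*$, d.f. $F_m^*$ and mean $\overline Z^*$, and form

$$\hat\nu_m^*(t)=\sqrt m\,\big(F_m^*(\overline Z^*t)-\widehat F_n(t)\big). \tag{1.2}$$

They proved that (1.2) has the correct limit when $g\equiv1$. But in that case the law of $\hat\alpha_n$ is known and can be simulated. We ask what happens when $g$ is unknown: *for which densities does (1.2) work, and how many neighbouring spacings must be resampled together to handle all densities?*

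Let $Z,Z_1,Z_2,\ldots$ be standard exponential variables independent of $\Lambda=g(X_1)$. Let $Y=Z/\Lambda$ have d.f. $F_g$, and put

$$S(t)=1-F_g(t)=Ee^{-\Lambda t},\qquad H(t)=tF_g'(t)=E\,\Lambda te^{-\Lambda t},$$

$$\Gamma(s,t)=S(s\vee t)-H(s+t)-\big(S(s)-H(s)\big)\big(S(t)-H(t)\big). \tag{1.3}$$

We shall see that $\hat\alpha_n$ always converges to a centred Gaussian process $\mathbb G$ with covariance $\Gamma$. A resampling process is said to *work at $g$* if its conditional law converges in probability to the law of $\mathbb G$, in the bounded Lipschitz metric on $\ell^\infty[0,\infty)$. The densities that answer our first question are

$$g_\theta(x)=\frac{\theta}{(1+\theta x)\log(1+\theta)},\qquad \theta>0,\qquad g_0\equiv1, \tag{1.4}$$

and their rearrangements. Here $g_1$ is the Gauss density of continued fractions, and $g_9$ is Benford's law transferred to $[0,1]$.

The closest earlier results are the following. Baryshnikov *et al.* (2009) prove the central limit theorem for sums of a continuous function of spacings when $g$ is bounded away from $0$ and $\infty$, and (1.3) is their variance formula written for indicators. Barbe (1997) treats the bootstrap for renewal spacings. Su (2026) discusses bootstrap failure for the zeroth Betti curve, which on the line counts long spacings. Roycraft *et al.* (2023) validate a smoothed bootstrap for finitely many stabilizing statistics, given $g\in L^p$, $p>2$, and a consistent density estimator. That method needs a bandwidth, just as subsampling (Politis and Romano, 1994) and block resampling (Künsch, 1989) need a growing length. For independent, non-identically distributed summands, the i.i.d. bootstrap errs only on the conservative side (Liu, 1988). For spacings, either error turns out to be possible.

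Section 2 proves the functional limit theorem with no condition on $g$. Section 3 characterizes the densities at which (1.2) works when $m=O(n)$, and relates the direction of its error to convexity of $1/g$. Section 4 shows that, among the local schemes defined there, a block length of six is necessary and sufficient for working at every density.

Throughout, $m=m_n\to\infty$, $\|\cdot\|$ is the supremum norm, and $P^*,E^*$ are conditional on the sample. When studying conditional laws we pass to subsequences along which the relevant convergences hold almost surely, and then fix the sample. Measurability is handled as in (van der Vaart and Wellner, 1996).

## 2. THE SPACINGS PROCESS UNDER AN ARBITRARY DENSITY

A *step density* is a strictly positive density which is constant on each of finitely many intervals partitioning $[0,1]$. Step densities are $L^1$-dense among all densities.

**LEMMA 1.** *Let $\varphi$ be a real Borel function on $(0,\infty)^k$. Then*

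$$n^{-1}\sum_{i=1}^{n-k+1}\varphi(Y_i,\ldots,Y_{i+k-1})\longrightarrow E\varphi(Z_1/\Lambda,\ldots,Z_k/\Lambda)\quad\text{in probability},$$

*if $\varphi$ is bounded, or if $g$ is a step density and the expectation is finite. In particular $\|\widehat F_n-F_g\|\to0$ in probability.*

*Proof.* For step densities we compare with a Poisson process, in the manner of (Le Cam, 1958). Let $I$ be an interval of probability $p<1$, and let $N_a$ be Poisson with mean $a$. Relative to a Poisson process on $I$ of intensity $ng$, the sample points in $I$ have density

$$P(N_{n(1-p)}=n-1-j)\big/P(N_n=n-1)$$

on configurations of $j$ points. This is bounded uniformly in $n$ and $j$. So convergence in probability and tightness transfer from the Poisson process to the sample.

Cut $[0,1]$ into cells of probability less than $1/2$ on which $g$ is constant. In a cell of height $\lambda$, the normalized Poisson gaps are i.i.d. exponential with rate $\lambda$, and the ergodic theorem applies. Only boundedly many blocks meet an end point of a cell. Their laws under the Poisson process converge in total variation, so they contribute $O_P(1/n)$.

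For general $g$ and bounded $\varphi$, take a step density $\tilde g$ with $\frac12\int|g-\tilde g|=\varepsilon$. Couple the samples through i.i.d. pairs with $P(X_i\ne\tilde X_i)=\varepsilon$. Replacing one point changes the sum by a bounded amount, so the two averages differ by $O(\varepsilon)$ in mean. The limit is $\int_0^1 g\,\Phi(g)\,dx$, where $\Phi(\lambda)=E\varphi(Z_1/\lambda,\ldots,Z_k/\lambda)$ is bounded and continuous on $(0,\infty)$. It is therefore $L^1$-continuous in $g$. ∎

**LEMMA 2.** *If $g$ has bounded variation, then $\sqrt n\,\|E\widehat F_n-F_g\|\to0$.*

*Proof.* Extend $g$ by zero, and put $h=t/n$ and $g_h(x)=h^{-1}\int_x^{x+h}g$. Counting the sample points followed by an empty interval of length $h$, we get, uniformly in $t$,

$$1-E\widehat F_n(t)=\int g\,(1-hg_h)^{n-2}+O(1/n)=\int ge^{-tg_h}+O(1/n).$$

Since $x\mapsto xe^{-tx}$ is 1-Lipschitz on $[0,\infty)$, the last integral is within $2\int|g-g_h|\le Ct/n$ of $S(t)$. This handles $t\le\varepsilon\sqrt n$. For larger $t$, use monotonicity and the fact that $tS(t)=\int_0^1tge^{-tg}\,dx\to0$. Then let $\varepsilon\to0$. ∎

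**THEOREM 1.** *For every density $g$, $\hat\alpha_n\Rightarrow\mathbb G$ in $\ell^\infty[0,\infty)$, and $\mathbb G$ has continuous paths on $[0,\infty]$.*

*Proof.* First let $g$ be a step density whose cells have lengths $l_j$, heights $\lambda_j$ and masses $\pi_j=\lambda_jl_j$. Let the sample cut cell $j$ into $N_j$ pieces. Given the $N_j$, these form independent sets of uniform spacings. If $\widehat S_j$ is their normalized empirical survival function, then

$$n\big(1-\widehat F_n(t)\big)=\sum_jN_j\widehat S_j\big(N_jt/(nl_j)\big)+O(1).$$

By the uniform case (Pyke, 1965; Shorack, 1972), the processes $\sqrt{N_j}(\widehat S_j(u)-e^{-u})$ converge to independent continuous Gaussian processes $\mathbb G_j$ with covariance $e^{-(u\vee v)}-(1+uv)e^{-u-v}$. Jointly, $(N_j-n\pi_j)/\sqrt n$ converges to a Gaussian vector $(\chi_j)$, independent of these, with covariance $\pi_i\delta_{ij}-\pi_i\pi_j$. With Lemma 2, the finite-dimensional laws of $-\hat\alpha_n$ converge to those of

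$$\sum_j\sqrt{\pi_j}\,\mathbb G_j(\lambda_jt)+\sum_j\chi_j(1-\lambda_jt)e^{-\lambda_jt},$$

whose covariance is (1.3).

For general $g$ we use the inequality of (Efron and Stein, 1981) in the form $\operatorname{Var}T\le\sum_iE(T-T_i)^2$, where $T_i$ does not involve the $i$th variable. The coupling argument follows (Roycraft *et al.*, 2023). Couple with a step density as in Lemma 1, and let $T,\tilde T$ be the sums $\sum f(Y_i)$ for the two samples, with $f$ bounded.

Deleting a point with adjacent normalized spacings $y,y'$ lowers $T$ by

$$\Delta=f(y)+f(y')-f(y+y').$$

This quantity is the same in both samples, unless the point is mismatched or is adjacent to a mismatched point in one of them. Each mismatch accounts for at most five such indices. Hence $\operatorname{Var}(T-\tilde T)\le Cn\varepsilon\|f\|^2$. Since $\Gamma(s,t)$ is $L^1$-continuous in $g$, the finite-dimensional convergence holds for every $g$.

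For tightness, fix $A=(s,t]$. Let $T^{(k)}$ count the sums of $k$ consecutive $Y_i$ which lie in $A$, and define a measure $\mu_n$ by $n\mu_n(A)=E(T^{(1)}+T^{(2)}+T^{(3)})$. Take $f=1_A$, and let $V$ be the sum of the $\Delta^2$ over all sample points. Then $V\le4N$, where $N=T^{(1)}+T^{(2)}$.

Deleting a point changes $N$ by a signed sum of at most eight indicators of nearby 1-, 2- or 3-spacings lying in $A$. Thus $\operatorname{Var}N\le Cn\mu_n(A)$. Applying the Efron–Stein inequality to $W=T^{(1)}-ET^{(1)}$ and to $W^2$, we obtain

$$EW^4\le(EV)^2+E\,V(8W^2+8)\le\tfrac12EW^4+33EV^2+8EV.$$

Consequently

$$E\big(\hat\alpha_n(t)-\hat\alpha_n(s)\big)^4\le C\big(\mu_n(A)^2+\mu_n(A)/n\big). \tag{2.1}$$

For $n\ge4$, $\mu_n$ is atomless with mass at most 3. Divide $[0,\infty]$ into $2^j$ intervals of equal $\mu_n$-mass. By (2.1), if $2^j\le n$, the largest increment of $\hat\alpha_n$ across these intervals has mean at most $C2^{-j/4}$. At the finest such level, monotonicity bounds the oscillation inside an interval by twice its absolute increment plus $Cn^{-1/2}$. Summing over levels gives

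$$E\sup_{\mu_n(s,t]\le\delta}|\hat\alpha_n(t)-\hat\alpha_n(s)|\le C(\delta^{1/4}+n^{-1/4}).$$

By Lemma 1, $\mu_n[0,t]$ converges uniformly to a bounded continuous function. This gives asymptotic equicontinuity. ∎

By Jensen's inequality, $\Gamma(t,t)\ge E[e^{-\Lambda t}-(1+\Lambda^2t^2)e^{-2\Lambda t}]>0$ for $t>0$. So $\|\mathbb G\|$, the norm of a nondegenerate centred Gaussian element of $C[0,\infty]$, has a continuous d.f.

## 3. DENSITIES FOR WHICH THE SPACINGS BOOTSTRAP WORKS

Write $\nu_m^*=\sqrt m(P_m^*-\widehat P_n)$ and $\zeta_m=\sqrt m(\overline Z^*-1)$. Since $\widehat P_n$ has mean one, $\zeta_m=\nu_m^*(y)$. When $g>0$ a.e., let $\omega$ be the law of $1/g$ under Lebesgue measure on $[0,1]$. Its quantile function $\sigma$ is the increasing rearrangement of $1/g$.

**LEMMA 3** (van der Vaart and Wellner, 1996, Theorem 2.8.9). *Let $\mathcal F$ be a pointwise measurable class satisfying the uniform entropy condition with envelope $\Phi$. Suppose that $\Phi^2$ is uniformly integrable under $Q,Q_1,Q_2,\ldots$, and that covariances under $Q_n$ converge to those under $Q$ uniformly over $\mathcal F\times\mathcal F$. Then the empirical process of $m_n$ observations from $Q_n$ converges in $\ell^\infty(\mathcal F)$ to the $Q$-Brownian bridge.*

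The conditions on $\mathcal F=\{f_t\}$ hold if $f_t$ is a difference of two functions which are monotone and right-continuous in $t$ and bounded by $\Phi$. They are unaffected by adding one more function.

**LEMMA 4.** *Let $\omega$ be a law on $[0,\infty)$ with finite mean and quantile function $\sigma$. Put $b(u)=\int(u^2)'\,d\omega$, and let $\mathcal U$ consist of the $C^1$ functions $u$ with $u'$ bounded and $\int u'\,d\omega=0$. If $\sigma$ is convex, then $b\ge0$ on $\mathcal U$. If $\omega$ has compact support, the converse holds, and $b\le0$ on $\mathcal U$ iff $\sigma$ is concave.*

*Proof.* Let $v_0$ be the left end of the support. Convexity of $\sigma$ means that the d.f. of $\omega$ is concave on $[v_0,\infty)$. Equivalently, $\omega$ is a mixture of uniform laws on intervals $[v_0,v]$, possibly degenerate.

For $u\in\mathcal U$, adding a constant does not change $b(u)$, so assume $u(v_0)=0$. The uniform law on $[v_0,v]$ then contributes $u(v)^2/(v-v_0)\ge0$, and an atom at $v_0$ contributes $0$.

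Conversely, suppose $b\ge0$ on the hyperplane $\mathcal U$. Then $b$ cannot be negative at two functions with disjoint supports, since their span meets $\mathcal U$ nontrivially. But $b$ is negative at $(v_0+\varepsilon-v)_+^2$ for every $\varepsilon>0$. So $b(u)\ge0$ for all smooth $u$ with compact support in $(v_0,\infty)$. Taking for $u^2$ the translates of an approximate identity shows that the d.f. of $\omega$ is concave on $[v_0,\infty)$.

Reflecting $\omega$ changes the sign of $b$ and interchanges convexity and concavity of $\sigma$. This gives the last assertion. ∎

**THEOREM 2.** *Let $g$ be bounded away from $0$ and $\infty$, and let $m=O(n)$. The conditional law of $\hat\nu_m^*$ converges in probability to that of a centred Gaussian process with covariance*

$$\Gamma^*(s,t)=\operatorname{Cov}\big(I(Y>s)-H(s)Y,\ I(Y>t)-H(t)Y\big).$$

*The kernel $\Gamma^*-\Gamma$ is nonnegative definite iff $\sigma$ is convex, and nonpositive definite iff $\sigma$ is concave.*

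*Proof.* Let $a=\inf g$, $\overline F_n=E\widehat F_n$ and $h=t/n$. Counting adjacent pairs of points, and the two end spacings, we find

$$\overline F_n'(t)=\frac{(n-1)(n-2)}{n^2}\int_0^{1-h}g(x)g(x+h)\big(1-hg_h(x)\big)^{n-3}dx+O(n^{-1}e^{-at/2}).$$

Thus $\overline F_n'(t)\le Ce^{-at/2}$. By $L^1$-continuity of translation, $\overline F_n'(t)\to\int g^2e^{-tg}$ uniformly on bounded sets. So $t\overline F_n'(t)\to H(t)$ uniformly on $[0,\infty)$.

The same bound and Lemma 1 give $\widehat P_ny^2\to EY^2$ in probability. Lemma 3 therefore applies to $\nu_m^*$ on the class consisting of the indicators $1_{[0,t]}$ and the function $y$. In particular $\zeta_m=O_P(1)$. With $c=\overline Z^*$,

$$\hat\nu_m^*(t)=\nu_m^*(1_{[0,ct]})+\sqrt{m/n}\,\big(\hat\alpha_n(ct)-\hat\alpha_n(t)\big)+\sqrt m\,\big(\overline F_n(ct)-\overline F_n(t)\big).$$

Uniformly in $t$, the first term is $\nu_m^*(1_{[0,t]})+o_P(1)$, and the second is $o_P(1)$ by Theorem 1. The third is $\zeta_mH(t)+o_P(1)$, because $H$ is uniformly continuous in $\log t$. This proves the convergence.

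Now put $R(t)=E\,YI(Y>t)$. Since $EY=1$,

$$\Gamma^*(s,t)-\Gamma(s,t)=H(s+t)-H(s)R(t)-R(s)H(t)+H(s)H(t)EY^2.$$

For any $\psi\ge0$ we have $E\psi(1/\Lambda)=\int v^{-1}\psi(v)\,\omega(dv)$. With primes denoting derivatives in $v$, it follows that

$$H(t)=\int(e^{-t/v})'\,d\omega,\qquad R(t)=\int(ve^{-t/v})'\,d\omega,\qquad EY^2=\int(v^2)'\,d\omega.$$

Hence the functions $u_t(v)=e^{-t/v}-H(t)v$ belong to $\mathcal U$, and

$$\Gamma^*(s,t)-\Gamma(s,t)=\int(u_su_t)'\,d\omega. \tag{3.1}$$

Polynomials in $e^{-1/v}$ are $C^1$-dense on compact subintervals of $(0,\infty)$. Applying the projection $u\mapsto u-v\int u'\,d\omega$, we see that the $u_t$ span a dense subspace of $\mathcal U$ on an interval containing the support of $\omega$. Lemma 4 completes the proof. ∎

For example, take $g\propto(1+x)^{-p}$. The bootstrap is conservative for $p<0$ and for $p>1$, liberal for $0<p<1$, and exact for $p=0$ and $p=1$. Note also that the derivation of (3.1) used only $g>0$ a.e. and $\int1/g<\infty$.

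To treat arbitrary densities we need two more lemmas.

**LEMMA 5.** *For each $n$ let $\eta_{n1},\ldots,\eta_{nm}$ be i.i.d., with $\eta_{n1}\Rightarrow\eta$. If $m^{-1/2}\sum_j(\eta_{nj}-a_n)$ is tight for some constants $a_n$, then $E\eta^2<\infty$ and $a_n\to E\eta$.*

*Proof.* By tightness there is $\delta>0$ such that the characteristic function of the normalized sum has squared modulus at least $1/2$ on $[0,\delta]$. For $u$ in this interval,

$$mE\big[1-\cos\big(u(\eta_{n1}-\eta_{n2})/\sqrt m\big)\big]\le\log2 .$$

Averaging over $u$ gives $E\min((\eta_{n1}-\eta_{n2})^2,m)\le C$. As $\eta_{n2}$ is tight, $E\min(\eta_{n1}^2,m)\le C'$, and so $E\eta^2\le C'$.

The variables truncated at $\pm\sqrt m$ are bounded in $L^2$ and converge in law to $\eta$. Their average therefore tends to $E\eta$ in probability. With probability at least $(1-C'/m)^m$ nothing is truncated. Since the untruncated average is $a_n+o_P(1)$, we get $a_n\to E\eta$. ∎

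**LEMMA 6.** *Let $g$ be arbitrary, and fix a sample sequence with $\|\widehat F_n-F_g\|\to0$. Let $\phi\in C_c^\infty(0,\infty)$, $f(y)=\int_0^y\phi$ and $x>0$. On the event $\{\|\hat\nu_m^*\|\le x\}$ we have $\zeta_m=O_{P^*}(1)$ and*

$$-\int\phi\,\hat\nu_m^*\,dt=\nu_m^*(f)-\zeta_m\int\phi H+o_{P^*}(1). \tag{3.2}$$

*Proof.* Put $c=\overline Z^*$. On this event $\|F_g(c\,\cdot)-F_g\|\to0$ in probability. As $F_g$ is strictly increasing, $c\to1$.

The left side of (3.2) equals $\sqrt m\,(P_m^*f(\cdot/c)-\widehat P_nf)$. The function $y\phi(y)$ is bounded and uniformly continuous in $\log y$, and $E\,Y\phi(Y)=\int\phi H$. Differentiating in $c$ thus gives

$$-\int\phi\,\hat\nu_m^*\,dt=\nu_m^*(f)-\zeta_m\Big(\int\phi H+o_{P^*}(1)\Big).$$

One choice of $\phi$ with $\int\phi H>0$ shows that $\zeta_m$ is bounded in probability on the event. Then (3.2) follows for every $\phi$. ∎

**THEOREM 3.** *Let $g$ be any density on $[0,1]$, and let $m=O(n)$. The process (1.2) works at $g$ iff $g$ is a rearrangement of $g_\theta$ for some $\theta\ge0$.*

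*Proof.* For a rearrangement of $g_\theta$ the function $\sigma$ is affine, so $\Gamma^*=\Gamma$ by Theorem 2.

Conversely, suppose that (1.2) works. Then $\|\hat\nu_m^*\|$ is tight, and so is $\zeta_m$ by Lemma 6. Lemma 5 gives $EY=1$. Since $EY$ is the Lebesgue measure of $\{g>0\}$, we have $g>0$ a.e.

If $\int\phi H=0$, then (3.2) has a normal limit with variance

$$\operatorname{Var}f(Y)=\iint\phi(s)\phi(t)\big[S(s\vee t)-S(s)S(t)\big]\,ds\,dt.$$

Comparing with (1.3), we see that $\iint\phi(s)\phi(t)H(s+t)\,ds\,dt$ vanishes on the hyperplane $\int\phi H=0$. By polarization there is a smooth function $e$ such that

$$H(s+t)=H(s)e(t)+e(s)H(t),\qquad s,t>0.$$

So all translates $H(s+\cdot)$, and hence their first two derivatives in $s$, lie in the span of $H$ and $e$. As $H$ is analytic, it solves a linear differential equation of order at most two with real constant coefficients. Moreover $H>0$ and $H(0+)=H(\infty)=0$. This leaves

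$$H(t)=Ate^{-at}\qquad\text{or}\qquad H(t)=A(e^{-at}-e^{-bt}),\quad 0<a<b.$$

Now $H(t)/t=E\Lambda e^{-\Lambda t}$. By uniqueness of Laplace transforms, $\Lambda$ is constant or has density $A/\lambda$ on $[a,b]$. In the first case $g=1$ a.e. In the second, $\omega$ is uniform on $[1/b,1/a]$. Thus $\sigma$ is affine and positive, and $\int1/\sigma=1$ gives (1.4). ∎

The conservative direction needs no lower bound on the density.

**COROLLARY 1.** *Suppose that $g>0$ on $(0,1)$ and that $1/g$ is convex there, as holds if $g$ is log-concave. Let $c_n^*$ be the conditional $(1-\alpha)$-quantile of $\|\hat\nu_m^*\|$. Then*

$$\liminf_{n\to\infty}P\big(\sqrt n\,\|\widehat F_n-F_g\|\le c_n^*\big)\ge1-\alpha.$$

*Proof.* Such a density is unimodal, and integrability forces it to be bounded. By Lemma 2 and Theorem 1, it suffices to show that $\limsup P^*(\|\hat\nu_m^*\|\le x)\le P(\|\mathbb G\|\le x)$.

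Take probability densities $\phi_1,\ldots,\phi_r\in C_c^\infty(0,\infty)$ with primitives $f_l$, and let $\eta(y)$ be the vector with coordinates $f_l(y)-y\int\phi_lH$. Put $B=[-x-\varepsilon,x+\varepsilon]^r$. By Lemma 6, the upper limit is at most $\limsup P^*(\nu_m^*(\eta)\in B)$.

Condition on which $Z_j^*$ exceed $M$ and on their values. Up to a shift, $\nu_m^*(\eta)$ is then asymptotically $N(0,\Sigma_M)$, where $\Sigma_M=F_g(M)\operatorname{Cov}(\eta(Y)\mid Y\le M)$. By the inequality of (Anderson, 1955), the upper limit is at most $N(0,\Sigma_M)(B)$.

Let $M\to\infty$. If $EY^2=\infty$, the bound tends to zero. Otherwise $\Sigma_M\to(\iint\phi_i\phi_j\Gamma^*)$. The sublevel sets of $1/g$ have lengths concave in the level, so $\sigma$ is convex. By (3.1) and Lemma 4, the limiting matrix dominates $(\iint\phi_i\phi_j\Gamma)$. Anderson's inequality now gives the bound $P(\max_l|\int\phi_l\mathbb G|\le x+\varepsilon)$. Finally let $\varepsilon\to0$, and let the $\phi_l$ run through approximate identities at all positive rationals. ∎

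*Remark.* If the support has a gap, even the bootstrap test of uniformity can be inconsistent. Let $m=n$ and let $g$ be uniform on $[0,1-\gamma]$, with $0<\gamma<1/2$. Put $d(c)=\sup_t|e^{-t}-e^{-ct}|$, which is strictly increasing for $c\ge1$. The observed Kolmogorov distance from the exponential d.f. tends to $d(1/(1-\gamma))$.

The last spacing is drawn $N$ times, where $N$ is asymptotically Poisson with mean one. So $\overline Z^*=1-\gamma+\gamma N+o_P(1)$, and the bootstrap distance is $d(\overline Z^*)+o_P(1)$. Since $1+2\gamma>1/(1-\gamma)$, the bootstrap $p$-value is asymptotically at least $P(N\ge3)=1-5/(2e)>0.08$. At the 5% level the power tends to zero.

## 4. RESAMPLING SIX CONSECUTIVE SPACINGS

A *local scheme of order $k$* consists of a random variable $U$ and real Borel functions $\xi_t(y_1,\ldots,y_k,u)$, $t\ge0$. These may not depend on $n$ or $g$, and must satisfy $E\xi_t(y,U)^2<\infty$ for each $y$. Draw $B_1^*,\ldots,B_m^*$ with replacement from the blocks $(Y_i,\ldots,Y_{i+k-1})$, take independent copies $U_j$ of $U$, and form

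$$\tilde\nu_m^*(t)=m^{-1/2}\sum_{j=1}^m\big(\xi_t(B_j^*,U_j)-E^*\xi_t(B_j^*,U_j)\big). \tag{4.1}$$

This covers block resampling with a fixed length, and resampling of any pseudo-values computed from $k$ neighbours. It does not cover growing blocks or corrections estimated from the whole sample.

For $k\ge3$ and $a,b\ge0$, put

$$h_k(a)=(1-ka)(1-a)_+^{k-2},\qquad q_k(a,b)=(1-a\vee b)_+^{k-1}-(k-1)(a+b)(1-a-b)_+^{k-2}.$$

Let $W=(Z_1+\cdots+Z_k)/\lambda$. The classical identity $E(1-t/W)_+^{k-1}=e^{-\lambda t}$ and its derivative in $t$ give

$$Eh_k(t/W)=(1-\lambda t)e^{-\lambda t},\qquad Eq_k(s/W,t/W)=e^{-\lambda(s\vee t)}-\lambda(s+t)e^{-\lambda(s+t)}. \tag{4.2}$$

In view of (1.3), we seek a random function with mean $h_k$ and second moment $q_k$. Its covariance would be

$$K_k(a,b)=q_k(a,b)-h_k(a)h_k(b).$$

Let $\beta$ be the law with density $5(1-x)^4$ on $[0,1]$.

**LEMMA 7.** (i) *$K_5$ is not nonnegative definite.*

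(ii) *There is $\rho\in L^2(\beta\otimes\beta)$ such that the function*

$$\Xi(a,u)=I(u>a)+h_6(a)+\int_{x>a}\rho(u,x)\,\beta(dx)$$

*satisfies $E\,\Xi(a,U)=h_6(a)$ and $E\,\Xi(a,U)\Xi(b,U)=q_6(a,b)$ for all $a,b\ge0$, when $U$ has law $\beta$.*

*Proof.* Let $(V_1,\ldots,V_k)$ be uniform on the simplex. Put $\ell(f)=2Ef(V_1)-Ef(V_1+V_2)$, and let $\kappa$ be the symmetric bilinear form with

$$\kappa(f,f)=Ef(V_1)^2+2Ef(V_1)f(V_2)-2Ef(V_1)f(V_2+V_3)-\ell(f)^2.$$

We have $P(V_1>a,V_2>b)=(1-a-b)_+^{k-1}$ and

$$P(V_1>a,V_2+V_3>b)=(1-a-b)_+^{k-1}+(k-1)b(1-a-b)_+^{k-2}.$$

Hence $\kappa(1_{(a,1]},1_{(b,1]})=K_k(a,b)$. Write $(k)_i$ for the rising factorial. The Dirichlet moments give

$$\frac{\kappa(x^i,x^j)}{i!\,j!}=\frac{\binom{i+j}{i}-i-j}{(k)_{i+j}}-\frac{(i-1)(j-1)}{(k)_i(k)_j}. \tag{4.3}$$

In particular $1$ and $x$ lie in the null space of $\kappa$.

(i) For $k=5$ and $f=15x^2-35x^3$, (4.3) gives

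$$\int_0^1\!\!\int_0^1f'(a)f'(b)K_5(a,b)\,da\,db=\kappa(f,f)=\frac1{14}-\frac2{12}+\frac1{12}=-\frac1{84}.$$

(ii) Let $k=6$, so that $V_1$ has law $\beta$. The density of $V_1+V_2$ relative to $\beta$ is $4x/(1-x)\in L^2(\beta)$. The pair $(V_1,V_2+V_3)$ has Lebesgue density $60y(1-x-y)_+^2$. As $1-x-y\le(1-x)(1-y)$, its density relative to $\beta\otimes\beta$ is square integrable. So $\kappa$ is represented by a bounded self-adjoint operator $\mathcal K$ on $L^2(\beta)$.

We compute $\mathcal K$ in the orthonormal Jacobi basis

$$p_j(x)=e_j\,{}_2F_1(-j,j+5;1;x),\qquad e_j=p_j(0)=\sqrt{(2j+5)/5}.$$

Put $d_j=(-1)^j/\binom{j+4}{4}$. The maps $f\mapsto E(f(V_2)\mid V_1)$ and $f\mapsto E(f(V_2+V_3)\mid V_1)$ preserve polynomials of degree $j$. They multiply the leading coefficient by $d_j$ and $(j+1)d_j$ respectively. The first map is self-adjoint, hence diagonal. The second is triangular.

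For $j\ge1$, the Chu–Vandermonde identity gives

$$b_j:=Ep_j(V_1+V_2)=4\int\frac{p_j}{1-x}\,d\beta=5e_j\,{}_2F_1(-j,j+5;5;1)=5e_jd_j,$$

and $\ell(p_j)=-b_j$. Next, $E(p_i(V_1)\mid V_2+V_3=y)$ is a polynomial of degree $i$ with value $e_i$ at $y=1$. Its product with $4y/(1-y)$ is therefore $4e_iy/(1-y)$ plus a polynomial of degree at most $i$. It follows that $Ep_i(V_1)p_j(V_2+V_3)=e_ib_j$ for $i<j$.

Thus $\mathcal K$ vanishes on $p_0$ and $p_1$, and equals $I-\mathcal E$ on their orthogonal complement, where

$$\mathcal E_{ii}=2id_i+b_i^2,\qquad \mathcal E_{ij}=\mathcal E_{ji}=e_i(1+5d_i)b_j\qquad(2\le i<j). \tag{4.4}$$

We bound the Hilbert–Schmidt norm of $\mathcal E$. Since $b_j^2=5(2j+5)d_j^2=\frac53[j^2d_{j-1}^2-(j+1)^2d_j^2]$, we have $\sum_{j>i}b_j^2=\frac53(i+1)^2d_i^2$. So $\|\mathcal E\|_{HS}^2=\sum_{i\ge2}\tau_i$, with

$$\tau_i=d_i^2\Big\{\big(2i+5(2i+5)d_i\big)^2+\tfrac23(2i+5)(i+1)^2(1+5d_i)^2\Big\}.$$

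Here $\tau_2=29/45$ and $\tau_3=1037/12005$. For $i\ge4$ we have $|d_i|\le1/70$ and $5(2i+5)|d_i|\le1$. The expression in braces is then at most $(i+1)^2[4+\frac{75}{98}(2i+5)]\le2(i+1)^2(i+3)$, whence

$$\tau_i\le288\Big[\frac1{(i+2)^2(i+3)^2}-\frac1{(i+3)^2(i+4)^2}\Big].$$

Summing, we obtain

$$\|\mathcal E\|_{HS}^2\le\frac{29}{45}+\frac{1037}{12005}+\frac8{49}<0.9.$$

Hence $\mathcal K\ge0$. Since $|\sqrt z-1|\le|z-1|$ for $z\ge0$, the operator $\mathcal K^{1/2}-I$ is Hilbert–Schmidt. Let $\rho$ be its kernel, chosen so that every section $\rho(u,\cdot)$ is integrable. Then $\Xi(a,\cdot)=h_6(a)+\mathcal K^{1/2}1_{(a,1]}$. The second term has mean zero because $\mathcal K^{1/2}1=0$, and its covariance is $K_6$. ∎

The function $\Xi$ is universal. It can be computed from (4.4) by the binomial series for $(I-\mathcal E)^{1/2}$, which converges geometrically. Our scheme is

$$\xi_t(y_1,\ldots,y_6,u)=\Xi\Big(\frac t{y_1+\cdots+y_6},\,u\Big),\qquad U\sim\beta. \tag{4.5}$$

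In words, we draw a 6-spacing $W^*$, cut it at five new uniform points, and keep the first piece $W^*U$. The pseudo-value is $I(W^*U>t)$ plus a local correction, which takes the place of the division by $\overline Z^*$ in (1.2).

**THEOREM 4.** *For any $m\to\infty$, the scheme (4.5) works at every density $g$ on $[0,1]$.*

*Proof.* Let $Q_n$ be the empirical law of the sums $Y_i+\cdots+Y_{i+5}$, and let $Q$ be the law of $(Z_1+\cdots+Z_6)/\Lambda$. By Lemma 1, the d.f. of $Q_n$ converges uniformly in probability to that of $Q$.

Apply Lemma 3 to the functions $(w,u)\mapsto\Xi(t/w,u)$ and the measures $Q_n\otimes\beta$. Each function is a difference of two functions which are monotone and right-continuous in $t$ and bounded by

$$\Phi(u)=C+\int|\rho(u,x)|\,\beta(dx).$$

This envelope is in $L^2(\beta)$, and its law does not depend on $n$.

By Lemma 7, the first and second moments are $\int h_6(t/w)\,Q_n(dw)$ and $\int q_6(s/w,t/w)\,Q_n(dw)$. The integrands have variation in $w$ bounded uniformly in $s$ and $t$. By (4.2), the moments therefore converge uniformly to $S(t)-H(t)$ and $S(s\vee t)-H(s+t)$. The limiting covariance is $\Gamma$. ∎

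Together with Lemma 2 and Theorem 1, this gives exact confidence bands.

**COROLLARY 2.** *Let $g$ have bounded variation, and let $\tilde c_n$ be the conditional $(1-\alpha)$-quantile of $\|\tilde\nu_m^*\|$ for the scheme (4.5). Then*

$$P\big(\sqrt n\,\|\widehat F_n-F_g\|\le\tilde c_n\big)\longrightarrow1-\alpha.$$

*For arbitrary $g$ the same holds with $E\widehat F_n$ in place of $F_g$.*

Finally, six cannot be reduced.

**THEOREM 5.** *For any $m\to\infty$, every local scheme of order $k\le5$ fails to work at some step density.*

*Proof.* Suppose that a scheme works at all step densities. By Lemma 7(i) there are $a_i\in(0,1)$ and reals $c_i$ with $\sum c_ic_jK_5(a_i,a_j)<0$. Put $t_i=5a_i$ and

$$\xi=\sum_ic_i\xi_{t_i},\qquad h(w)=\sum_ic_ih_5(t_i/w),\qquad q(w)=\sum_{i,j}c_ic_jq_5(t_i/w,t_j/w).$$

Then

$$q(5)<h(5)^2. \tag{4.6}$$

Let $A_1(\lambda)$ and $A_2(\lambda)$ be the first two moments of $\xi(Z_1/\lambda,\ldots,Z_k/\lambda,U)$. With $W=(Z_1+\cdots+Z_5)/\lambda$, put $M_1(\lambda)=Eh(W)$ and $M_2(\lambda)=Eq(W)$.

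Let $\Pi$ be the convex set of finitely supported laws $\pi$ on $(0,\infty)$ with $\pi(1/\lambda)=1$. These are exactly the laws of $\Lambda$ for step densities. Every $\lambda>0$ is an atom of one of them.

Fix $\pi\in\Pi$ and a corresponding density. By Lemma 1, the conditional law of $\xi(B_1^*,U_1)$ converges weakly to the law of $\xi(Z_1/\Lambda,\ldots,Z_k/\Lambda,U)$. By Lemma 5, $\pi(A_2)<\infty$. Lemma 1 then gives convergence of the conditional second moments, so Lindeberg's theorem applies. Equating the limiting variance with that of $\sum c_i\mathbb G(t_i)$, and using (4.2), we get

$$\pi(A_2)-\pi(A_1)^2=\pi(M_2)-\pi(M_1)^2,\qquad\pi\in\Pi. \tag{4.7}$$

Thus the product $\pi(A_1-M_1)\,\pi(A_1+M_1)$ is affine in $\pi$. Restricting to segments shows that any two points of $\Pi$ give equal values to at least one factor. Hence one factor is constant on $\Pi$. Replacing $\xi$ by $\pm\xi$ plus a constant, which preserves (4.7), we may assume that $\pi(A_1)=\pi(M_1)$ on $\Pi$. Then also $\pi(A_2)=\pi(M_2)$.

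Testing these equalities on one- and two-point laws gives constants $\gamma_1,\gamma_2$ with

$$A_r(\lambda)=M_r(\lambda)+\gamma_r(\lambda^{-1}-1),\qquad\lambda>0,\quad r=1,2.$$

The statistic $W$ is sufficient and complete for $\lambda$, and $EW=5/\lambda$. So, for almost all $w$,

$$E(\xi\mid W=w)=h(w)+\gamma_1(w/5-1),\qquad E(\xi^2\mid W=w)=q(w)+\gamma_2(w/5-1).$$

The second expression is at least the square of the first. By continuity this holds at $w=5$, which contradicts (4.6). ∎

## REFERENCES

Aly, E. E. A. A., Beirlant, J. and Horváth, L. (1984). Strong and weak approximations of $k$-spacings processes. *Z. Wahrsch. verw. Geb.* **66**, 461–484.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

Barbe, P. (1997). Bootstrapping the renewal spacings processes. *J. Statist. Plann. Inference* **60**, 199–214.

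Baryshnikov, Yu., Penrose, M. D. and Yukich, J. E. (2009). Gaussian limits for generalized spacings. *Ann. Appl. Probab.* **19**, 158–185.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586–596.

Jammalamadaka, S. R. and Qin, J. (1995). Some results on the empirical spacings process and its bootstrapped version. In: *New Trends in Probability and Statistics, Vol. 3*, pp. 17–33. VSP/TEV, Utrecht, Vilnius.

Künsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. *Ann. Statist.* **17**, 1217–1241.

Le Cam, L. (1958). Un théorème sur la division d'un intervalle par des points pris au hasard. *Publ. Inst. Statist. Univ. Paris* **7**, 7–16.

Liu, R. Y. (1988). Bootstrap procedures under some non-i.i.d. models. *Ann. Statist.* **16**, 1696–1708.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* **22**, 2031–2050.

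Pyke, R. (1965). Spacings. *J. Roy. Statist. Soc. Ser. B* **27**, 395–449.

Rao, J. S. and Sethuraman, J. (1975). Weak convergence of empirical distribution functions of random variables subject to perturbations and scale factors. *Ann. Statist.* **3**, 299–313.

Roycraft, B., Krebs, J. and Polonik, W. (2023). Bootstrapping persistent Betti numbers and other stabilizing statistics. *Ann. Statist.* **51**, 1484–1509.

Shorack, G. (1972). Convergence of quantile and spacings processes with applications. *Ann. Math. Statist.* **43**, 1400–1411.

Su, W. (2026). On the failure of bootstrapping the zeroth Betti curve. arXiv:2612.02066.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
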